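\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}

\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}

\title{The Bit Complexity of Decentralized Convex Optimization\\ Is Quadratic in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized algorithms for convex optimization exchange gradients or iterates, and their communication is usually proved optimal only among methods of the same kind. For arbitrary protocols, Tsitsiklis and Luo showed in 1987 that two agents who minimize the sum of their convex functions in dimension $d$ need between $d$ and $d^2$ bits, up to logarithmic factors. In this paper, we prove that the answer is $d^2$, already at accuracy $1/d$. The bound holds for randomized protocols with unlimited local computation and any number of rounds. More generally, we determine the number of bits up to logarithmic factors at every accuracy $\varepsilon$. It is $d\min\{d,1/\varepsilon\}$ for Lipschitz functions, $d\min\{d,1/\sqrt{\varepsilon}\}$ for smooth functions, and $d\min\{d,\sqrt{\kappa}\}$ for functions with condition number $\kappa$. Hence no protocol does substantially better than exchanging rounded gradients. We then extend the lower bound to online learning over networks. The main tool is a moment inequality for linear combinations of minors of a random unitary matrix.
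\end{abstract}

\section{Introduction}

In decentralized learning, the data stay on the devices that produce them, and the devices cooperate to optimize a common objective. Each device spends two resources, local computation and communication. Nguyen, Thang and Trystram \cite{NTT22} set out to keep both small. Their online algorithms use, on average, one gradient evaluation per step and a constant number of vectors per link, and they aim at the guarantees of a centralized learner.

This raises a more basic question: \emph{how much communication does decentralization itself require?} An agent who knows its own function can do much more than evaluate a gradient. It can solve local subproblems exactly, send a sketch of its curvature, or encode its data in a way unrelated to any iterative method. Much of federated optimization rests on the hope that such local work can replace communication. The usual lower bounds \cite{AS15,SBBLM19} do not settle the matter, because they restrict what the agents may compute. In this paper, we answer the question for convex objectives with no such restriction.

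\paragraph{Problem definition.}
Let $\K$ be the Euclidean unit ball of $\mathbb{R}^d$. There are $n$ agents, placed on the vertices of a connected graph $G=(V,E)$. Agent $i$ knows a convex function $f^i$ completely, and the objective is $F=\frac1n\sum_{i=1}^n f^i$. A point $\vect{x}\in\K$ is an \emph{$\varepsilon$-solution} if
\[
F(\vect{x})-\min_{\vect{y}\in\K}F(\vect{y})\le\varepsilon .
\]
Computation is free, and we count only the bits sent along the edges. The core case is $n=2$. The local functions are $1$-Lipschitz on $\K$, $\beta$-smooth and $\mu$-strongly convex, where $\beta=\infty$ and $\mu=0$ are allowed. Our bounds depend on these parameters through the \emph{effective condition number}
\begin{equation}\label{eq:kappa}
\kappa=\frac{\beta_\varepsilon}{\mu_\varepsilon},\qquad
\beta_\varepsilon=\min\{\beta,1/\varepsilon\},\qquad
\mu_\varepsilon=\max\{\mu,\varepsilon\}.
\end{equation}
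For small $\varepsilon$, the quantity $\sqrt\kappa$ equals $1/\varepsilon$ for Lipschitz functions, $\sqrt{\beta/\varepsilon}$ for smooth functions, $1/\sqrt{\mu\varepsilon}$ for strongly convex functions, and $\sqrt{\beta/\mu}$ for smooth and strongly convex functions.

In the online version, agent $i$ plays $\vect{x}^i_t\in\K$ at each time $1\le t\le T$ and then learns a function $f^i_t$. With $F_t=\frac1n\sum_j f^j_t$, an algorithm has regret $\mathcal{R}_T$ if every agent $i$ satisfies
\[
\E\sum_{t=1}^T F_t(\vect{x}^i_t)-\min_{\vect{x}\in\K}\sum_{t=1}^T F_t(\vect{x})\le\mathcal{R}_T .
\]

\subsection{Our contribution}

For two agents with Lipschitz convex functions, Tsitsiklis and Luo \cite{TL87} proved that $\Omega(d\log(1/\varepsilon))$ bits are necessary and that $O(d^2\log(1/\varepsilon)\log(d/\varepsilon))$ bits suffice. To our knowledge, the factor $d$ between these bounds has remained open at polynomial accuracy, even for deterministic protocols. A proof of a quadratic lower bound faces three obstacles.
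\begin{itemize}
\item Messages are arbitrary. They need not be gradients or matrix--vector products, so oracle lower bounds do not apply.
\item Interaction is unlimited. The agents may alternate after every bit.
\item Solutions have short certificates. A rounded minimizer and a rounded subgradient take $O(d\log(d/\varepsilon))$ bits, and each agent can check them alone. So there are very large rectangles of inputs with a common correct answer.
\end{itemize}

We prove that every randomized two-agent protocol that finds an $\varepsilon$-solution sends
\[
\Omega\bigl(d\cdot\min\{\sqrt{\kappa},\ d/\log d\}\bigr)
\]
bits (Theorem~\ref{thm:lower}). Accelerated gradient descent and the center-of-gravity method, run with rounded gradients, match this bound up to logarithmic factors (Theorem~\ref{thm:upper}). For Lipschitz functions, the bound is $\Omega(d^2/\log d)$ at accuracy $1/d$. For deterministic protocols at accuracy $d^{-5}$ we obtain $\Omega(d^2)$. This closes the gap in the dimension left by \cite{TL87}.

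We also derive a trade-off between regret and total communication for online learning over a network (Theorem~\ref{thm:online}). It holds even when the losses never change. For such losses it is tight, up to logarithmic factors, on paths and rings.

The proof gives the two agents independent random unitary matrices $A$ and $B$. Minimizing $F$ amounts to solving a linear system with matrix $I-r^2AB$, where $r$ is slightly less than $1$. The solution has an inverse polynomial correlation with the $g$-th coefficient of the characteristic polynomial of $AB$, where $g$ is roughly $\min\{\sqrt\kappa,d\}$. We show that the output of any protocol with $o(gd)$ bits has exponentially small correlation with this coefficient.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Reference & Protocols covered & Lower bound\\
\midrule
\cite{TL87,KA21} & arbitrary & $\Omega(d\log(1/\varepsilon))$ bits\\
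\cite{AS15} & one round & $\Omega(d^2)$ bits\\
\cite{AS15,SBBLM19} & restricted by a span condition & $\Omega(\sqrt\kappa)$ rounds, for large $d$\\
\textbf{Theorem~\ref{thm:lower}} & \textbf{arbitrary, randomized} & $\Omega(d\min\{\sqrt\kappa,\,d/\log d\})$ bits\\
\textbf{Theorem~\ref{thm:lower}} & \textbf{arbitrary, deterministic} & $\Omega(d^2)$ bits, for $\kappa\ge d^{10}$\\
\bottomrule
\end{tabular}
\caption{Communication lower bounds for convex optimization with two agents. Our results are in bold. The upper bound is $O(d\min\{\sqrt\kappa,d\}\log^2(d/\varepsilon))$ bits.}
\end{table}

\subsection{Related Works}

\paragraph{Decentralized Optimization and Online Learning.}
Arjevani and Shamir \cite{AS15} and Scaman et al.\ \cite{SBBLM19} determine the number of rounds needed by methods whose iterates obey a span condition. Recent lower bounds for stochastic problems and for limited bandwidth use similar restrictions on spans or supports \cite{KAK26,Tyu26}. In the online setting, the $O(T^{4/5})$ regret bound of \cite{NTT22} has been improved, with and without projections \cite{WWSZ24,WSYXS26}. Lower bounds for compressed messages are given in \cite{YYJZ26} for a specific compression operator. The online lower bounds exploit losses that change over time. Ours measures the cost of combining fixed local functions.

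\paragraph{Communication Complexity of Optimization.}
Korhonen and Alistarh \cite{KA21} extend the linear lower bound of \cite{TL87} to randomized protocols and many agents. Quadratic bounds are known for one round \cite{AS15} and for the memory of one-pass streaming algorithms \cite{DKS19}. With unlimited interaction, they are known for linear algebra over finite fields \cite{SW12}. They are also known for solving linear systems exactly, and for regression with multiplicative error, which forces an exact solution on a consistent system \cite{VWW20,GLPSWY24}. An exact solution can itself take $d^2$ bits to write down. In our problem the answer takes only $O(d\log d)$ bits at polynomial accuracy. In the query model, Braverman et al.\ \cite{BHSW20} show that nearly $d$ gradient queries are needed for linear regression at polynomial accuracy.

\paragraph{Techniques.}
Bounding low-degree polynomials on large rectangles through their moments is an established method in communication complexity. It is used on the sphere in \cite{KR11}, and for traces of products of unitary matrices in \cite{AGL23}. Determinants have also served as witnesses in lower bounds for quantum matrix--vector queries, and we claim no novelty for that general idea. Lemma~\ref{lem:witness} is a standard character computation, as in \cite{DS94}. The proof of Lemma~\ref{lem:moment} combines three classical devices: comparison of unitary and Gaussian matrices by polar decomposition \cite{MP81}, decoupling \cite{PG99}, and a bound on fermionic pair operators of the kind found in \cite{Yang62}. The new step is to use them to control rectangles of measure $e^{-\Omega(d^2)}$.

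\section{Preliminaries and Notations}

Vectors are written in boldface. The norm $\norm{\cdot}$ is the Euclidean norm for vectors and the operator norm for matrices. We write $\norm{\cdot}_F$ for the Frobenius norm and $\langle S,X\rangle=\tr(S^*X)$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

A deterministic two-agent protocol is a binary tree. At each internal node a designated agent sends a bit, which is a measurable function of its input. Each leaf is labeled with an output. The cost is the depth of the tree. The inputs that reach a given leaf form a \emph{rectangle}, that is, a product of two sets. A randomized protocol is a distribution over such trees, sampled with public coins, and its cost is their maximum depth. It \emph{finds an $\varepsilon$-solution} if, on every input, its output is an $\varepsilon$-solution with probability at least $1/2$.

Let $U(m)$ be the group of $m\times m$ unitary matrices, with its Haar probability measure. The $j$-th exterior power $\Lambda^j$ of $\mathbb{C}^m$ has the orthonormal basis $\vect{e}_I=\vect{e}_{i_1}\wedge\dots\wedge\vect{e}_{i_j}$, indexed by the sets $I=\{i_1<\dots<i_j\}$. For an $m\times m$ matrix $X$, let $\Lambda^j(X)=(\det X_{I,J})_{|I|=|J|=j}$ be the matrix of its $j\times j$ minors. We use three standard facts. First, $\Lambda^j(XY)=\Lambda^j(X)\Lambda^j(Y)$. Second, $\tr\Lambda^j(X)$ is the $j$-th elementary symmetric polynomial of the eigenvalues of $X$. Third, the representation $\Lambda^j$ of $U(m)$ is irreducible.

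For $\vect{u}\in\mathbb{C}^m$, let $w_{\vect{u}}:\Lambda^{j-1}\to\Lambda^j$ be the map $\omega\mapsto\vect{u}\wedge\omega$. If $\vect{u}_1,\dots,\vect{u}_m$ is an orthonormal basis, then $w_{\vect{u}_l}w_{\vect{u}_l}^*$ is the orthogonal projection onto the span of the wedges $\vect{u}_I$ with $l\in I$. Therefore
\begin{equation}\label{eq:wedge}
\norm{w_{\vect{u}_l}}\le 1
\qquad\text{and}\qquad
\sum_{l=1}^m w_{\vect{u}_l}w_{\vect{u}_l}^*=j\cdot\mathrm{Id}\quad\text{on }\Lambda^j .
\end{equation}

The following assumption is in force throughout.

\begin{assumption}\label{ass:class}
We have $0<\varepsilon\le1/32$, $0\le\mu\le1/2$ and $1\le\beta\le\infty$. Each $f^i:\mathbb{R}^d\to\mathbb{R}$ is $\mu$-strongly convex, and its subgradients at points of $\K$ have norm at most $1$. If $\beta<\infty$, its gradient is $\beta$-Lipschitz.
\end{assumption}

\section{Two-Agent Setting}\label{sec:two}

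This section describes the hard instance and states the results for two agents. Fix integers $m$ and $g$, and define $r$ and $\theta$, as follows:
\begin{equation}\label{eq:params}
4\ln m\le g\le m/500,\qquad g\ge 1,\qquad r=m^{-1/(2g)},\qquad \theta=1-r .
\end{equation}
Since $1-e^{-x}\ge x/2$ on $[0,1]$ and $m\ge500$, we have $\theta\ge(\ln m)/(4g)\ge1/g$.

Agent 1 holds $A\in U(m)$ and agent 2 holds $B\in U(m)$. Each agent knows one block row of the matrix
\[
L=\begin{pmatrix}L_1\\L_2\end{pmatrix}=\begin{pmatrix}I&-rA\\-rB&I\end{pmatrix}.
\]
The matrix $L$ is the identity minus $r$ times a unitary matrix, so $\norm{L^{-1}}\le1/\theta\le g$. Also $\norm{L_i}\le\sqrt2$. We will show that it is hard to approximate even the single entry
\begin{equation}\label{eq:s}
s(A,B)=(L^{-1})_{11}=\bigl((I-r^2AB)^{-1}\bigr)_{11}=\sum_{j\ge0}r^{2j}\bigl((AB)^j\bigr)_{11}.
\end{equation}

We test the output of a protocol against $\chi(AB)$, where
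\[
\chi(W)=\tr\Lambda^g(W).
\]
Up to sign, $\chi(W)$ is a coefficient of the characteristic polynomial of $W$. The first lemma shows that it isolates the $g$-th term of the series \eqref{eq:s}. All proofs for this section are in Appendix~\ref{app:two}.

\begin{lemma}\label{lem:witness}
Let $W$ be Haar distributed on $U(m)$. Then $\E|\chi(W)|^2=1$. For integers $j\ge0$, the expectation $\E[(W^j)_{11}\overline{\chi(W)}]$ equals $(-1)^{g-1}/m$ if $j=g$, and $0$ otherwise.
\end{lemma}

The next lemma is the main estimate.

\begin{lemma}\label{lem:moment}
Let $1\le g\le m$ and $k\ge1$ be any integers, and let $A$ be Haar distributed on $U(m)$. For every matrix $S$ with $\norm{S}_F=1$,
\[
\E\,\bigl|\langle S,\Lambda^g(A)\rangle\bigr|^{2k}\le\left(\frac{e^3(g+k)}{m}\right)^{gk}.
\]
\end{lemma}

A hypercontractive bound that uses only the degree of the polynomial would have the product $gk$ in place of the sum $g+k$. It would be useful only for $gk\lesssim m$, and would yield a linear lower bound. The antisymmetry of minors allows both $g$ and $k$ to be proportional to $m$.

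\begin{lemma}\label{lem:rect}
Assume \eqref{eq:params} and let $k=\lfloor m/500\rfloor$. Let $A,B$ be independent and Haar distributed. If $\mathcal{A},\mathcal{B}\subseteq U(m)$ both have measure at least $e^{-gk}$, then
\[
\bigl|\E[\chi(AB)\mid A\in\mathcal{A},\,B\in\mathcal{B}]\bigr|\le4^{-g}.
\]
\end{lemma}

This bounds a conditional expectation. It can therefore be averaged over the leaves of a protocol without paying for their number. It also applies to rectangles on which the solution is known, so short certificates cause no difficulty.

\begin{theorem}\label{thm:system}
Assume \eqref{eq:params} and let $A,B$ be independent and Haar distributed. Suppose that a randomized protocol outputs $Y\in\mathbb{C}$ such that $|Y-s(A,B)|\le m^{-3}$ with probability at least $1-m^{-8}$. Then its cost exceeds $gm/1000$.
\end{theorem}

We now pass from linear systems to optimization. Let $d\ge4m$. Identify the first $4m$ coordinates of $\vect{x}\in\mathbb{R}^d$ with a vector $\vect{z}\in\mathbb{C}^{2m}$. Given a private vector $\vect{c}_i\in\mathbb{C}^m$ of norm at most $1$, agent $i$ forms the function
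\begin{equation}\label{eq:f}
f^i(\vect{x})=H\bigl(\norm{L_i\vect{z}-\lambda\vect{c}_i}\bigr)+\frac\mu2\norm{\vect{x}}^2,
\qquad \lambda=\frac\theta2\sqrt{\frac{\varepsilon}{\mu_\varepsilon}} .
\end{equation}
Here $H$ is the Huber function given by $H(t)=\beta_\varepsilon t^2/8$ for $t\le1/\beta_\varepsilon$ and $H(t)=t/4-1/(8\beta_\varepsilon)$ otherwise.

\begin{lemma}\label{lem:residual}
The functions \eqref{eq:f} satisfy Assumption~\ref{ass:class}. Every $\varepsilon$-solution satisfies $\norm{L_i\vect{z}/\lambda-\vect{c}_i}\le48/(\theta\sqrt\kappa)$ for $i=1,2$.
\end{lemma}

When $\theta\sqrt\kappa\ge96$, a successful call to an optimization protocol thus halves the bound on the residual. Algorithm~\ref{alg:refine} repeats this step. Each agent computes its own block of the residual, so the repetition needs only two extra bits per call.

\begin{algorithm}[ht]
\textbf{Input}: A protocol $\Pi$ that finds $\varepsilon$-solutions; matrices $A$ (agent 1) and $B$ (agent 2); $J=\lceil4\log_2m\rceil$.
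\begin{algorithmic}[1]
\STATE Set $\vect{b}_1\gets\vect{e}_1$ and $\vect{b}_2\gets\vect{0}$. Both agents set $\vect{y}\gets\vect{0}\in\mathbb{C}^{2m}$ and $j\gets0$.
\FOR{$8J$ iterations}
\STATE Agent $i$ sets $\vect{c}_i\gets2^j(\vect{b}_i-L_i\vect{y})$ and forms $f^i$ by \eqref{eq:f}.
\STATE Run $\Pi$ on $(f^1,f^2)$ with fresh coins, and read $\vect{z}$ from its output.
\STATE Agent $i$ sends one bit that says whether $\norm{L_i\vect{z}/\lambda-\vect{c}_i}\le1/2$.
\IF{both answers are yes}
\STATE Set $\vect{y}\gets\vect{y}+2^{-j}\vect{z}/\lambda$, then $j\gets j+1$.
\ENDIF
\ENDFOR
\STATE Output the first coordinate of $\vect{y}$.
\end{algorithmic}
\caption{Estimating $s(A,B)$ with an optimization protocol}\label{alg:refine}
\end{algorithm}

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $d_0$ such that the following holds under Assumption~\ref{ass:class} for all $d\ge d_0$. Every randomized two-agent protocol that finds an $\varepsilon$-solution has cost at least
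\[
c\,d\cdot\min\{\sqrt\kappa,\ d/\log d\},
\]
where $\kappa$ is defined in \eqref{eq:kappa}. If $\kappa\ge d^{10}$, every deterministic protocol that finds an $\varepsilon$-solution has cost at least $c\,d^2$.
\end{theorem}

The matching upper bound comes from known methods \cite{TL87,SLB11}. We include it to show that Theorem~\ref{thm:lower} is tight in the same model.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:class}, a deterministic two-agent protocol finds an $\varepsilon$-solution with
\[
O\bigl(d\cdot\min\{\sqrt\kappa,d\}\cdot\log(1/\varepsilon)\log(d/\varepsilon)\bigr)
\]
bits.
\end{theorem}

\section{Online Setting}\label{sec:online}

This section returns to the model of \cite{NTT22}, with $n$ agents on a graph. We take $\mu=0$ and $\beta=\infty$. The algorithm runs in at most $\tau$ synchronous communication steps, which it may place anywhere between its $T$ decisions. In each step, an agent may send any string of bits to each neighbor or stay silent. We call the losses \emph{time-invariant} if $f^i_t=f^i$ for all $t$. In that case every agent knows all of its future losses after the first decision.

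The average of an agent's decisions is then an approximate minimizer of $F$. So the lower bound for two agents applies to every cut that separates two groups holding the hard functions.

\begin{theorem}\label{thm:online}
Suppose that $G$ contains two sets of $a$ agents each, at distance $\Delta\ge1$ from one another. Consider a randomized algorithm that has regret $\mathcal{R}_T>0$ on all time-invariant losses satisfying Assumption~\ref{ass:class}, and that always sends at most $C$ bits in total. Let
\[
q=\min\left\{\frac{aT}{n\mathcal{R}_T},\ \frac{d}{\log d}\right\}.
\]
If $q$ exceeds an absolute constant, then $C=\Omega\bigl(\Delta\,d\,q/\log(n\tau)\bigr)$.

Conversely, let $4\le\mathcal{R}_T\le T/16$. On every connected graph, regret $\mathcal{R}_T$ on time-invariant losses is achievable with $O\bigl(nd\min\{T/\mathcal{R}_T,d\}\log^2(ndT)\bigr)$ bits and $\tau$ polynomial in $ndT$.
\end{theorem}

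On a path or a ring we may take $a$ and $\Delta$ proportional to $n$. There, regret of order $\sqrt T$ on time-invariant losses costs $nd\min\{\sqrt T,d\}$ bits, up to logarithmic factors, however many gradients the agents evaluate. The proof is in Appendix~\ref{app:online}.

\section{Concluding remarks}

We have determined, up to factors polylogarithmic in $d/\varepsilon$, how many bits two agents need to minimize a sum of convex functions. In the worst case, they can do little better than to smooth their functions locally and exchange rounded gradients.

Two questions remain. Our lower bound stops growing once it reaches $d^2$, so it does not identify the dependence on $\log(1/\varepsilon)$ at very high accuracy. On networks of small diameter, our bounds also leave open the dependence on the number of agents.

\appendix

\section{Theoretical Analysis for Section~\ref{sec:two}}\label{app:two}

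\subsection{Proof of Lemma~\ref{lem:witness}}

Let $t_1,\dots,t_m$ be the eigenvalues of $W$. For $\nu\in\mathbb{Z}^m$, put $a_\nu=\det(t_i^{\nu_b})_{i,b}$. Let $\delta=(m-1,m-2,\dots,0)$. By the Weyl integration formula, the eigenvalues have density $|a_\delta|^2/m!$ with respect to the uniform measure on the torus.

The function $a_\nu$ vanishes if $\nu$ has a repeated entry, and it changes sign when two entries of $\nu$ are swapped. For strictly decreasing $\nu$, the functions $a_\nu/\sqrt{m!}$ are orthonormal on the torus. Multiplication by a symmetric polynomial commutes with antisymmetrization, so
\[
\chi(W)\,a_\delta=\sum_{|I|=g}a_{\delta+\vect{1}_I}=a_{\delta+\vect{1}_{\{1,\dots,g\}}},
\qquad
\tr(W^j)\,a_\delta=\sum_{b=1}^m a_{\delta+j\vect{e}_b}.
\]
In the first sum, every other set $I$ produces a repeated entry. The first identity gives $\E|\chi(W)|^2=1$.

The entries of $\delta+\vect{1}_{\{1,\dots,g\}}$ form the set $\{0,\dots,m\}\setminus\{m-g\}$. The vector $\delta+j\vect{e}_b$ has this set of entries exactly when $b=j=g$. In that case the two vectors differ by a cycle of length $g$. Hence $\E[\tr(W^j)\overline{\chi(W)}]$ is $(-1)^{g-1}$ for $j=g$, and zero otherwise.

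Conjugation by a permutation matrix preserves both $\chi$ and the Haar measure. So the $m$ diagonal entries of $W^j$ contribute equally. \qed

\subsection{Proof of Lemma~\ref{lem:moment}}

We first prove a bound for Gaussian matrices. Call a random $m\times m$ matrix \emph{Gaussian} if its entries are independent standard complex normal variables, with $\E|Z_{ab}|^2=1$.

Let $\mathcal{H}_j=\Lambda^j\otimes\Lambda^j$, so that $\mathcal{H}_0=\mathbb{C}$. We identify a matrix $(S_{I,J})$ with the vector $\sum S_{I,J}\,\vect{e}_I\otimes\vect{e}_J$ in $\mathcal{H}_j$. This identification preserves inner products. For an $m\times m$ matrix $X$, define
\[
D(X)=\sum_{a,b=1}^m X_{ab}\;w_{\vect{e}_a}\otimes w_{\vect{e}_b}\;:\ \mathcal{H}_{j-1}\to\mathcal{H}_j .
\]
Applying $g$ such operators to $1\in\mathcal{H}_0$ gives
\begin{equation}\label{eq:expand}
D(X_g)\cdots D(X_1)1=\sum\ \prod_{l=1}^g(X_l)_{a_lb_l}\ (\vect{e}_{a_g}\wedge\dots\wedge\vect{e}_{a_1})\otimes(\vect{e}_{b_g}\wedge\dots\wedge\vect{e}_{b_1}),
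\end{equation}
where the sum is over distinct $a_1,\dots,a_g$ and distinct $b_1,\dots,b_g$. By the Leibniz formula, $D(X)^g1=g!\,\Lambda^g(X)$.

\begin{claim}\label{cl:step}
Let $Z$ be Gaussian, $1\le j\le m$ and $S\in\mathcal{H}_j$. Then $\E\norm{D(Z)^*S}^{2k}\le\bigl(j(j+k)\bigr)^k\norm{S}^{2k}$.
\end{claim}

\begin{proof}[Proof of claim]
Assume $\norm{S}=1$. The map $X\mapsto\norm{D(X)^*S}^2$ is a positive semidefinite Hermitian form in the $m^2$ entries of $X$. By \eqref{eq:wedge}, its trace is
\[
\sum_{a,b}\norm{(w^*_{\vect{e}_a}\otimes w^*_{\vect{e}_b})S}^2=j^2 .
\]

Next we bound its largest eigenvalue. Take a singular value decomposition $X=\sum_l\sigma_l\vect{u}_l\vect{v}_l^{\top}$, where $(\vect{u}_l)$ and $(\vect{v}_l)$ are orthonormal bases. Then $D(X)=\sum_l\sigma_l\,w_{\vect{u}_l}\otimes w_{\vect{v}_l}$. The Cauchy--Schwarz inequality and both parts of \eqref{eq:wedge} give
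\[
\norm{D(X)^*S}^2
\le\norm{X}_F^2\sum_l\norm{(w^*_{\vect{u}_l}\otimes w^*_{\vect{v}_l})S}^2
\le\norm{X}_F^2\sum_l\norm{(w^*_{\vect{u}_l}\otimes\mathrm{Id})S}^2
=j\norm{X}_F^2 .
\]

It follows that $\norm{D(Z)^*S}^2$ is distributed as $\sum_i\alpha_i\xi_i$, where the $\xi_i$ are independent exponential variables with mean $1$, and where $0\le\alpha_i\le j$ and $\sum_i\alpha_i=j^2$. The $\ell$-th cumulant of this sum is
\[
(\ell-1)!\sum_i\alpha_i^\ell\le(\ell-1)!\,j^{\ell+1}.
\]
The right side is the $\ell$-th cumulant of $j\Gamma_j$, where $\Gamma_j$ is a Gamma variable with shape $j$ and scale $1$. Moments are polynomials in the cumulants with nonnegative coefficients. So the $k$-th moment is at most
\[
\E(j\Gamma_j)^k=j^k\cdot j(j+1)\cdots(j+k-1)\le\bigl(j(j+k)\bigr)^k.\qedhere
\]
\end{proof}

\begin{claim}\label{cl:gauss}
Let $Z$ be Gaussian and let $S\in\mathcal{H}_g$ be a unit vector. Then $\E|\langle S,\Lambda^g(Z)\rangle|^{2k}\le\bigl(e(g+k)\bigr)^{gk}$.
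\end{claim}

\begin{proof}[Proof of claim]
Write $Z=(Z_1+\dots+Z_g)/\sqrt g$, where $Z_1,\dots,Z_g$ are independent Gaussian matrices. By symmetry, $\E[(Z_l)_{ab}\mid Z]=Z_{ab}/\sqrt g$. Given $Z$, the variables at different positions $(a,b)$ remain independent. Each term of \eqref{eq:expand} involves $g$ different positions, so
\begin{equation}\label{eq:decouple}
\E\bigl[D(Z_g)\cdots D(Z_1)1\mid Z\bigr]=g^{-g/2}D(Z)^g1=\frac{g!}{g^{g/2}}\,\Lambda^g(Z).
\end{equation}

Set $S_g=S$ and $S_{j-1}=D(Z_j)^*S_j$. Then $|\langle S,D(Z_g)\cdots D(Z_1)1\rangle|=|S_0|$. The matrix $Z_j$ is independent of $S_j$, so $g$ applications of Claim~\ref{cl:step} give
\[
\E|S_0|^{2k}\le\prod_{j=1}^g\bigl(j(j+k)\bigr)^k\le(g!)^k(g+k)^{gk}.
\]
By \eqref{eq:decouple} and Jensen's inequality,
\[
\E|\langle S,\Lambda^g(Z)\rangle|^{2k}\le\Bigl(\frac{g^{g/2}}{g!}\Bigr)^{2k}\E|S_0|^{2k}\le\Bigl(\frac{g^g}{g!}\Bigr)^k(g+k)^{gk}.
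\]
The claim follows from $g^g/g!\le e^g$.
\end{proof}

It remains to pass to unitary matrices. Write the polar decomposition $Z=AP$, with $P=(Z^*Z)^{1/2}$. The law of $Z$ is invariant under left multiplication by unitary matrices. Hence $A$ is Haar distributed and independent of $P$. The law of $P$ is invariant under unitary conjugation. By Schur's lemma, $\E\Lambda^g(P)=c_g\,\mathrm{Id}$ for some scalar $c_g$. Thus
\begin{equation}\label{eq:polar}
\E[\Lambda^g(Z)\mid A]=c_g\,\Lambda^g(A).
\end{equation}

Let $\sigma_1,\dots,\sigma_m$ be the singular values of $Z$. Taking traces, and then using the AM--GM and Jensen inequalities, we get
\[
c_g=\E\Biggl[\binom mg^{-1}\sum_{|I|=g}\prod_{i\in I}\sigma_i\Biggr]
\ge\E|\det Z|^{g/m}\ge\exp\Bigl(\frac{g}{2m}\,\E\ln|\det Z|^2\Bigr).
\]
By Gram--Schmidt orthogonalization, $|\det Z|^2$ is distributed as a product of independent Gamma variables $\Gamma_1,\dots,\Gamma_m$. The expectation $\E\ln\Gamma_j$ is the digamma function at $j$, which is at least $\ln j-1/j$. So
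\[
\E\ln|\det Z|^2\ge\ln m!-m\ge m\ln m-2m,
\]
and $c_g^2\ge(m/e^2)^g$. Finally, \eqref{eq:polar}, Jensen's inequality and Claim~\ref{cl:gauss} give
\[
\E|\langle S,\Lambda^g(A)\rangle|^{2k}\le c_g^{-2k}\,\E|\langle S,\Lambda^g(Z)\rangle|^{2k}\le\Bigl(\frac{e^3(g+k)}{m}\Bigr)^{gk}.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:rect}}

Let $M_{\mathcal A}=\E[\Lambda^g(A)\mid A\in\mathcal A]$, and define $M_{\mathcal B}$ in the same way. If $M_{\mathcal A}\ne0$, put $S=M_{\mathcal A}/\norm{M_{\mathcal A}}_F$. Since $g+k\le m/250$, Jensen's inequality and Lemma~\ref{lem:moment} give
\[
\norm{M_{\mathcal A}}_F^{2k}
\le\E\bigl[|\langle S,\Lambda^g(A)\rangle|^{2k}\mid A\in\mathcal A\bigr]
\le e^{gk}\Bigl(\frac{e^3}{250}\Bigr)^{gk}\le4^{-gk}.
\]
So $\norm{M_{\mathcal A}}_F\le2^{-g}$, and likewise $\norm{M_{\mathcal B}}_F\le2^{-g}$.

The matrices $A$ and $B$ remain independent on the rectangle, and $\chi(AB)=\tr(\Lambda^g(A)\Lambda^g(B))$. The conditional expectation in the lemma is therefore $\tr(M_{\mathcal A}M_{\mathcal B})$. Its modulus is at most $\norm{M_{\mathcal A}}_F\norm{M_{\mathcal B}}_F\le4^{-g}$. \qed

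\subsection{Proof of Theorem~\ref{thm:system}}

Write $\chi=\chi(AB)$ and $s=s(A,B)$. The product $AB$ is Haar distributed, and the series \eqref{eq:s} converges uniformly. By Lemma~\ref{lem:witness},
\[
|\E[s\overline\chi]|=r^{2g}/m=m^{-2}.
\]
Since $|s|\le g$, we may project $Y$ onto the disc of radius $g$ without increasing its error. Then $\E|Y-s|^2\le m^{-6}+4g^2m^{-8}\le2m^{-6}$. The Cauchy--Schwarz inequality and $\E|\chi|^2=1$ give
\begin{equation}\label{eq:corr}
|\E[Y\overline\chi]|\ge m^{-2}-\sqrt2\,m^{-3}\ge m^{-2}/2 .
\end{equation}

Let $k=\lfloor m/500\rfloor$. Then $k\ge m/1000$ and $k\ge g\ge4\ln m>10$. Suppose that the cost is at most $gm/1000$, and hence at most $gk$. Fix the public coins. The protocol partitions $U(m)^2$ into at most $2^{gk}$ rectangles. On each of them, $Y$ is a constant of modulus at most $g$.

If a rectangle has measure at least $e^{-gk}$, then so do both of its sides. By Lemma~\ref{lem:rect}, all such rectangles together contribute at most $g\,4^{-g}$ to $|\E[Y\overline\chi]|$.

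The other rectangles have total measure at most $(2/e)^{gk}$. By Cauchy--Schwarz, they contribute at most $g(2/e)^{gk/2}$. This is at most $g\,4^{-g}$, because $k>10$.

Averaging over the coins and using $g\ge4\ln m$, we obtain
\[
|\E[Y\overline\chi]|\le2g\,4^{-g}\le2g\,m^{-5}\le m^{-4}.
\]
This contradicts \eqref{eq:corr}. \qed

\subsection{Proof of Lemma~\ref{lem:residual}}

The function $\vect{u}\mapsto H(\norm{\vect{u}})$ is convex, $\frac14$-Lipschitz and $\frac{\beta_\varepsilon}4$-smooth. Recall that $\norm{L_i}\le\sqrt2$. So $f^i$ is $\mu$-strongly convex, and it is smooth with constant $\beta_\varepsilon/2+\mu\le\beta$. On $\K$, its gradient has norm at most $\sqrt2/4+\mu\le1$.

Let $\vect{c}=(\vect{c}_1,\vect{c}_2)$. Consider the point with $\vect{z}=\lambda L^{-1}\vect{c}$ and all other coordinates zero. Its norm is at most $\sqrt2\lambda/\theta\le\sqrt{\varepsilon/\mu_\varepsilon}\le1$. Both Huber terms vanish there, so $\min_\K F\le\varepsilon/2$.

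Hence $F\le3\varepsilon/2$ at any $\varepsilon$-solution. At such a point, $t_i=\norm{L_i\vect{z}-\lambda\vect{c}_i}$ satisfies $H(t_i)\le3\varepsilon$. Since $H(t)\ge\min\{\beta_\varepsilon t^2,t\}/8$ and $\varepsilon\le1/\beta_\varepsilon$,
\[
t_i\le\max\bigl\{\sqrt{24\varepsilon/\beta_\varepsilon},\ 24\varepsilon\bigr\}\le24\sqrt{\varepsilon/\beta_\varepsilon}.
\]
Dividing by $\lambda$ gives $t_i/\lambda\le48/(\theta\sqrt\kappa)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\Pi$ be a protocol of cost $C$ that finds an $\varepsilon$-solution. Let $m=\lfloor d/4\rfloor$, with $d$ large.

\paragraph{The case $\sqrt\kappa\ge2000$.}
Choose
\[
g=\Bigl\lfloor\min\Bigl\{\frac m{500},\ \frac{\sqrt\kappa\,\ln m}{384}\Bigr\}\Bigr\rfloor .
\]
Then \eqref{eq:params} holds, and $\theta\sqrt\kappa\ge\sqrt\kappa(\ln m)/(4g)\ge96$.

Run Algorithm~\ref{alg:refine}. It maintains the invariant $\norm{\vect{b}_i-L_i\vect{y}}\le2^{-j}$ for both agents, so $\norm{\vect{c}_i}\le1$ in every call. By Lemma~\ref{lem:residual}, each iteration increases $j$ with conditional probability at least $1/2$. The final value of $j$ therefore dominates a binomial variable with parameters $8J$ and $1/2$. By Hoeffding's inequality,
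\[
\Pr[j<J]\le\exp\bigl(-2(3J)^2/(8J)\bigr)=e^{-9J/4}\le m^{-8}.
\]
When $j\ge J$, the vector $\vect{b}=(\vect{b}_1,\vect{b}_2)$ satisfies
\[
\norm{\vect{y}-L^{-1}\vect{b}}\le\sqrt2\,g\,2^{-J}\le m^{-3}.
\]
The first coordinate of $L^{-1}\vect{b}$ is $s(A,B)$. The vector $\vect{y}$ depends only on the transcript and the public coins. Theorem~\ref{thm:system} thus gives $8J(C+2)>gm/1000$, and so
\[
C=\Omega(gm/\log m)=\Omega\bigl(d\min\{\sqrt\kappa,\,d/\log d\}\bigr).
\]

\paragraph{The case $\sqrt\kappa<2000$.}
Here it suffices to prove $C=\Omega(d)$. Let $\vect{v}$ be uniform on the unit sphere, and take
\[
f^1(\vect{x})=-\tfrac12\langle\vect{v},\vect{x}\rangle+\tfrac\mu2\norm{\vect{x}}^2,\qquad f^2(\vect{x})=\tfrac\mu2\norm{\vect{x}}^2 .
\]
These functions satisfy Assumption~\ref{ass:class}, and $F(\vect{v}/2)\le-1/16$. Every $\varepsilon$-solution therefore has $\langle\vect{v},\vect{x}\rangle\ge1/8$. For a fixed $\vect{x}\in\K$, this event has probability at most $e^{-d/128}$, by the standard bound on spherical caps. For fixed coins there are at most $2^C$ outputs. Hence $2^Ce^{-d/128}\ge1/2$.

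\paragraph{Deterministic protocols.}
Suppose that $\kappa\ge d^{10}$, and take $g=\lfloor m/500\rfloor$. Run $\Pi$ once, with $\vect{c}_i=\vect{b}_i$. By Lemma~\ref{lem:residual} and $1/\theta\le g$, its output always satisfies
\[
\norm{\vect{z}/\lambda-L^{-1}\vect{b}}\le48\sqrt2\,g^2/\sqrt\kappa\le m^{-3}.
\]
Theorem~\ref{thm:system} gives $C>gm/1000=\Omega(d^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We describe two protocols and use the cheaper one. In both, the agents compute identical iterates from the rounded vectors that they exchange.

\paragraph{Accelerated gradient descent.}
Let $h^i=f^i-\frac\mu2\norm{\cdot}^2$. This function is convex, and its subgradients on $\K$ have norm at most $2$. If $\beta>1/\varepsilon$, agent $i$ replaces $h^i$ by its Moreau envelope
\[
\vect{x}\mapsto\min_{\vect{y}}\Bigl\{h^i(\vect{y})+\frac4\varepsilon\norm{\vect{x}-\vect{y}}^2\Bigr\}.
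\]
The envelope is convex and $(8/\varepsilon)$-smooth. On $\K$ it lies between $h^i-\varepsilon/4$ and $h^i$, and its gradient has norm at most $2$.

Each agent then adds $\frac{\tilde\mu}2\norm{\cdot}^2$, where $\tilde\mu=\max\{\mu,\varepsilon/2\}$. The average $\tilde F$ of the new functions is $\tilde\mu$-strongly convex and $9\beta_\varepsilon$-smooth, and $|\tilde F-F|\le\varepsilon/4$ on $\K$. It suffices to minimize $\tilde F$ over $\K$ to accuracy $\varepsilon/2$.

Put $\gamma=\tilde\mu/(9\beta_\varepsilon)\ge1/(18\kappa)$. Run accelerated projected gradient descent from $\vect{0}$, with step size $1/(9\beta_\varepsilon)$ and momentum $(1-\sqrt\gamma)/(1+\sqrt\gamma)$. Suppose that each gradient has error at most $\eta$. By \cite[Proposition 4]{SLB11}, the optimality gap $\delta_t$ after $t$ steps satisfies
\[
\delta_t\le(1-\sqrt\gamma)^t\Bigl(\sqrt{2\delta_0}+\eta\sqrt{2/\tilde\mu}\sum_{l=1}^t(1-\sqrt\gamma)^{-l/2}\Bigr)^2
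\le4\delta_0(1-\sqrt\gamma)^t+\frac{16\eta^2}{\gamma\tilde\mu}.
\]
Here $\delta_0\le2$. So $\eta=\varepsilon^2/48$ and $t=O(\sqrt\kappa\log(1/\varepsilon))$ suffice. The gradients are evaluated at points of norm at most $3$, where they have norm $O(1/\varepsilon)$. Each can therefore be sent to accuracy $\eta$ with $O(d\log(d/\varepsilon))$ bits.

\paragraph{Center of gravity.}
This is the method of \cite{TL87}. Start with $\K_0=\K$. At the centroid $\vect{x}_t$ of $\K_t$, each agent sends a subgradient and the value $f^i(\vect{x}_t)-f^i(\vect{0})$, both to accuracy $\varepsilon/16$. Let $\vect{p}_t$ be the average of the rounded subgradients. If $\vect{p}_t=\vect{0}$, then $\vect{x}_t$ is an $\varepsilon$-solution. Otherwise set
\[
\K_{t+1}=\{\vect{x}\in\K_t:\langle\vect{p}_t,\vect{x}-\vect{x}_t\rangle\le0\}.
\]
By Gr\"unbaum's inequality, each cut multiplies the volume by at most $1-1/e$.

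Let $\vect{x}^*$ be a minimizer. Within $O(d\log(1/\varepsilon))$ steps, some point $\vect{y}$ of $\vect{x}^*+\frac\varepsilon4(\K-\vect{x}^*)$ is removed, say at step $t$. By convexity,
\[
F(\vect{x}_t)\le F(\vect{y})+\varepsilon/8\le F(\vect{x}^*)+5\varepsilon/8 .
\]
The iterate with the smallest rounded value is therefore an $\varepsilon$-solution. Each step costs $O(d\log(d/\varepsilon))$ bits. \qed

\section{Theoretical Analysis for Section~\ref{sec:online}}\label{app:online}

\subsection{Proof of Theorem~\ref{thm:online}}

\paragraph{Lower bound.}
Let $V_1$ and $V_2$ be the two sets of agents. Two parties hold convex functions $\phi^1$ and $\phi^2$ that satisfy Assumption~\ref{ass:class}. Give the loss $\phi^1$ to every agent of $V_1$, the loss $\phi^2$ to every agent of $V_2$, and the zero loss to all other agents. Then $F_t=(2a/n)\Phi$, where $\Phi=(\phi^1+\phi^2)/2$.

Let $\bar{\vect{x}}$ be the average of the decisions of a fixed agent of $V_1$. By convexity,
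\[
\E\,\Phi(\bar{\vect{x}})-\min_\K\Phi\le\frac{n\mathcal{R}_T}{2aT}\le\frac1{2q}.
\]
By Markov's inequality, the gap is at most $2/q$ with probability at least $3/4$.

For $1\le\ell\le\Delta$, let $N_\ell$ be the set of agents at distance less than $\ell$ from $V_1$. Each $N_\ell$ contains $V_1$ and is disjoint from $V_2$. The edge boundaries of these sets are pairwise disjoint. Choose $\ell$ uniformly with public coins. With probability at least $3/4$, at most $4C/\Delta$ bits cross the boundary of $N_\ell$.

The first party simulates the agents of $N_\ell$, and the second simulates the rest. To skip silent steps, each party announces the next step at which its side would send a bit across the cut if it received nothing more. At the earlier of the two steps, they exchange the crossing bits, labeled by their edges. This costs $O(\log(n\tau))$ bits per crossing bit.

They stop after $\lfloor4C/\Delta\rfloor$ crossing bits, or when neither side has more to send. The first party then completes its simulation as if nothing more arrived. It sends the point nearest to $\bar{\vect{x}}$ in a fixed $(1/q)$-net of $\K$, using $O(d\log q)$ bits.

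With probability at least $1/2$, the simulation is exact and the resulting point is a $(3/q)$-solution for $\Phi$. Apply Theorem~\ref{thm:lower} with $\varepsilon=3/q$, so that $\sqrt\kappa=q/3\le d/\log d$. We get
\[
O\Bigl(\frac C\Delta\log(n\tau)\Bigr)+O(d\log q)\ge\frac{c\,dq}{3}.
\]
When $q$ exceeds an absolute constant, the term $O(d\log q)$ is at most half of the right side. The lower bound follows.

\paragraph{Upper bound.}
All agents first play $\vect{0}$ and learn their losses. They then run the protocol of Theorem~\ref{thm:upper} with $\varepsilon=\mathcal{R}_T/(2T)$. Its analysis uses only averages of rounded local vectors and values, so it applies to $n$ agents. These are summed up a spanning tree, and the sums are sent back down. Each iteration costs $O(nd\log(nd/\varepsilon))$ bits and takes $O(n)$ steps. There are $O(\min\{1/\varepsilon,d\}\log(1/\varepsilon))$ iterations.

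All agents play the resulting $\varepsilon$-solution from time $2$ onward. The regret is at most $1+\varepsilon T\le\mathcal{R}_T$. \qed

\end{document}
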